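\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tW}{\widetilde{W}}

\title{Hindsight Probabilities Determine\\ the Dynamics of Almost Every MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hindsight Credit Assignment (HCA) weights a past action by the probability $p_k$ that it was taken, given the state reached $k$ steps later. Such a classifier appears to be much less than a model of the environment. We show that it is typically the whole model. In almost every finite MDP, with as few as two actions and any number of states, $p_1$ and $p_2$ determine every transition probability. Under an explicit spectral condition, which allows sparse dynamics, hindsight about one action in one state determines the entire state chain. In a random MDP, a single linear regression turns approximate hindsight into an approximate model. In the worst case, however, the model cannot be extracted efficiently. Deciding whether given hindsight probabilities come from any MDP is $\exists\R$-complete, and finding the sign of an advantage is intractable even when exactly one MDP fits them. This answers a complexity question of Hutter and Hansen.
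\end{abstract}

\section{Hindsight Probabilities}
Consider an MDP with $d\geq2$ states, $m\geq2$ actions and transition kernel $P$, together with a stationary policy $\pi$ that gives every action positive probability. The $k$-step hindsight probabilities are
\begin{equation*}
p_k(a|s,g)=\mathbb{P}(A_t=a\mid S_t=s,\ S_{t+k}=g).
\end{equation*}
\citet{HCA} introduced them to estimate the advantage $\mathcal{A}_\pi(a,s)$, weighting later rewards by $p_k/\pi-1$. The $\delta$HCA estimator of \citet{Young} weights TD errors instead:
\begin{equation*}
\frac{\one\{A_t=a\}}{\pi(a|S_t)}\,\delta_t+\sum_{k=1}^{N-1}\gamma^k\,\frac{p_k(a|S_t,S_{t+k})}{\pi(a|S_t)}\,\delta_{t+k}.
\end{equation*}
Young proves that its variance is at most that of the Monte-Carlo estimator, provided that the value function and the $p_k$ are exact.

The worth of such a guarantee depends on how much is being assumed. An agent that knew $P$ and the expected rewards could compute advantages with no variance at all. The case for HCA is that $p_k$ is a lighter object: as \citet{HCA} point out, it is a discriminative model, which need not represent a distribution over states. This report asks how much of $P$ it contains nonetheless.

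It will be convenient to work with the $d\times d$ matrices
\begin{equation*}
M_a(s,y)=\pi(a|s)P(y|s,a),\qquad W=\sum_a M_a .
\end{equation*}
We call $(M_a)_a$ a \emph{system} and $W$ its \emph{chain}. A system is equivalent to a pair $(\pi,P)$. Its hindsight probabilities are
\begin{equation}\label{eq:pk}
p_k(a|s,g)=\frac{(M_aW^{k-1})(s,g)}{W^k(s,g)},
\end{equation}
defined where the denominator is positive. Two such tables are \emph{the same} if they have the same domain and the same values.

Write $\odot$ for the entrywise product, $\one$ for the all-ones vector and $J$ for the all-ones matrix. Let $B_a$ and $C_a$ be the matrices $p_1(a|\cdot,\cdot)$ and $p_2(a|\cdot,\cdot)$. Equation~\ref{eq:pk} gives
\begin{equation}\label{eq:quad}
M_a=B_a\odot W,\qquad C_a\odot W^2=(B_a\odot W)\,W .
\end{equation}
Once $p_1$ is known, recovering the system therefore amounts to recovering $W$.

\section{Inverse Models}
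Hindsight probabilities are also known as multi-step inverse models. Under that name they are used to discover the controllable part of an observation \citep{Lamb,Mhammedi}. That work identifies latent \emph{states}, and relies on sampled transitions for anything it needs about the dynamics. \citet{COCOA} regard HCA as a form of model-based credit assignment, and study which outcomes it should condition on. \citet{Richens} extract a world model from a different object, a policy that is competent at multi-step goals.

The closest work is that of \citet{HH}, who ask when inverse models determine the forward model. Given $\pi$ and $p_1$, each row of $W$ satisfies the $m$ linear equations $\sum_yW(s,y)p_1(a|s,y)=\pi(a|s)$. These generically determine $W$ when $m\geq d$, and never determine a positive $W$ when $m<d$. Hutter and Hansen extend this linear approach to models that predict whole action sequences, and give examples of non-uniqueness. They also isolate the quadratic system in Equation~\ref{eq:quad}, ask for its complexity, and conjecture that it is NP-hard. To our knowledge, no uniqueness theorem was known for this system with a fixed number of actions and arbitrarily many states.

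For an example of what hindsight can miss, picture a robot on a slippery floor with a television playing in the corner. The state is a pair and $M_a=M_a'\otimes T$, where $T$ is the chain followed by the picture. The factor $T$ cancels in Equation~\ref{eq:pk}, so hindsight says nothing about its nonzero entries. One might expect the same of the slipping, which the robot does not choose either. But $p_2$ is an average of $p_1$ over the unseen intermediate position, and the weights of that average depend on how the robot slips. We will see that these averages usually give away everything.

\section{Two Steps of Hindsight Determine Almost Every MDP}
Let $\mathcal{W}$ be the set of $d\times d$ stochastic matrices with positive entries. ``Almost every'' refers to Lebesgue measure on the relevant product of simplices.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(a)] Fix any policy $\pi$. For almost every kernel $P$, no other system has the same $p_1$ and $p_2$ as $(\pi,P)$.
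\item[(b)] Let $m\geq3$ and fix any $W\in\mathcal{W}$. For almost every choice of $p_1$, no other system has the same $p_1$ and $p_2$ as the system $M_a=B_a\odot W$.
\end{enumerate}
\end{theorem}

The competing system is arbitrary. It need not be generic, be close to the true one, or use the same policy. The proof rests on the law of the intermediate state in a two-step path from $s$ to $g$,
\begin{equation*}
\beta^W_s(y,g)=\frac{W(s,y)W(y,g)}{W^2(s,g)}.
\end{equation*}
Each $\beta_s^W$ is a $d\times d$ matrix whose columns sum to one, and
\begin{equation}\label{eq:bridge}
p_2(a|s,g)=\sum_y p_1(a|s,y)\,\beta^W_s(y,g).
\end{equation}
Any one of these matrices determines the chain.

\begin{lemma}\label{lem:bridge}
If $W,\tW\in\mathcal{W}$ and $\beta^W_s=\beta^{\tW}_s$ for some $s$, then $W=\tW$.
\end{lemma}
\begin{proof}
Put $\alpha_y=W(s,y)/\tW(s,y)$ and $c_g=\tW^2(s,g)/W^2(s,g)$. The hypothesis says that $\tW(y,g)=\alpha_yW(y,g)c_g$ for all $y,g$. Applied to the entry $(s,y)$, this gives $\alpha_yc_y=1/\alpha_s$. Hence
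\begin{equation*}
\tW=\alpha_s^{-1}\diag(c)^{-1}W\diag(c).
\end{equation*}
Taking row sums gives $Wc=\alpha_sc$. By the Perron--Frobenius theorem, the positive vector $c$ is constant and $\alpha_s=1$.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:two})]
For a real $d\times d$ matrix $B$, write $b_s$ for its row $s$. Call $(W,B)\in\mathcal{W}\times\R^{d\times d}$ \emph{ambiguous} if there is a $\tW\in\mathcal{W}$, different from $W$, with
\begin{equation}\label{eq:amb}
b_s\big(\beta^W_s-\beta^{\tW}_s\big)=0\quad\text{for all }s.
\end{equation}
Suppose that a system with positive chain $W$ shares $p_1$ and $p_2$ with a different system. The other chain is then positive and different from $W$, so $(W,B_1)$ is ambiguous by Equation~\ref{eq:bridge}. The set of ambiguous pairs is semialgebraic, hence measurable. We show that it is null. The first $d-1$ rows of $B$ will leave countably many candidates for $\tW$, and the last row will eliminate them.

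Let $B'$ consist of the first $d-1$ rows of $B$, and define
\begin{equation*}
\Phi_{B'}:\mathcal{W}\to\R^{(d-1)\times d},\qquad \Phi_{B'}(W)=\big(b_s\beta_s^W\big)_{s<d}.
\end{equation*}
Both spaces have dimension $d(d-1)$, and the Jacobian determinant is a rational function of $(W,B')$. To see that it is not identically zero, take $W=J/d$ and let the rows of $B'$ be a basis of the vectors with zero sum. Then $\Phi_{B'}(W)=0$. The derivative in a direction $E$ with $E\one=0$ has $(s,g)$ entry
\begin{equation*}
\sum_yB(s,y)E(s,y)+\sum_yB(s,y)E(y,g).
\end{equation*}
Suppose that all these entries vanish. Summing over $g$ shows that the first sum is zero, and therefore $B'E=0$. Thus $E=\one v^\top$ for some $v$ with zero sum. The vanishing of the first sum now reads $B'v=0$, so $v$ is constant and hence zero. The derivative is therefore invertible.

It follows that, for almost every $B'$, the map $\Phi_{B'}$ is a local diffeomorphism outside a closed null set. In particular, preimages of null sets are null. By Sard's theorem, $\Phi_{B'}(W)$ is then a regular value for almost every $W$. Its preimage is discrete, hence countable.

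Fix such a $B'$ and $W$. For each $\tW\neq W$ in this preimage, Lemma~\ref{lem:bridge} gives $\beta^W_d\neq\beta^{\tW}_d$. Equation~\ref{eq:amb} with $s=d$ thus confines $b_d$ to a proper subspace. Countably many proper subspaces form a null set, so the ambiguous set is null by Fubini's theorem.

To obtain (a) we must fix the policy. Ambiguity is unchanged when a constant is added to a row of $B$, because the columns of $\beta_s^W-\beta_s^{\tW}$ sum to zero. For each $W$, the affine subspace
\begin{equation*}
\Big\{B:\ \sum_yW(s,y)B(s,y)=\pi(1|s)\ \text{ for all }s\Big\}
\end{equation*}
is complementary to these shifts. For almost every $W$, the ambiguous $B$ are therefore null within this subspace. The map $P\mapsto(W,M_1)$ extends to an affine surjection onto the pairs with row sums $1$ and $\pi(1|\cdot)$. For fixed positive $W$, the relation $M_1=B_1\odot W$ is a linear bijection. Hence $(W,B_1)$ is unambiguous for almost every $P$.

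For (b), fix $W$. The pair $(B_1,B_2)$ has a density on $\R^{2d^2}$, and a competing chain $\tW$ must satisfy Equation~\ref{eq:amb} for both matrices. Let $\mathcal{V}_r$ be the set of $\tW\in\mathcal{W}$ with $\min_s\rank(\beta^W_s-\beta^{\tW}_s)=r$. By Lemma~\ref{lem:bridge}, every $\tW\neq W$ lies in some $\mathcal{V}_r$ with $r\geq1$, and each map $\tW\mapsto\beta^W_s-\beta^{\tW}_s$ is injective. Matrices of rank $r$ form a set of dimension $r(2d-r)$, so $\dim\mathcal{V}_r\leq r(2d-r)$.

Each $\tW\in\mathcal{V}_r$ imposes at least $r$ independent linear conditions on each of the $2d$ rows of $(B_1,B_2)$. The pairs that admit a competitor in $\mathcal{V}_r$ thus form a semialgebraic set of dimension at most
\begin{equation*}
r(2d-r)+2d^2-2dr=2d^2-r^2,
\end{equation*}
which is null.
\end{proof}

\begin{corollary}
For almost every kernel, $p_1$, $p_2$ and the expected rewards determine the discounted advantage function of every policy, and an optimal policy.
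\end{corollary}

In a generic MDP, then, assuming exact hindsight is the same as assuming known dynamics. Two steps is also the least possible, since one step fails whenever $m<d$.

\section{Hindsight About One Decision Determines the Whole Chain}
Theorem~\ref{thm:two} concerns dense dynamics in which the action matters everywhere. In many environments each state has few successors, and most decisions are irrelevant. Longer lags let us remove both restrictions.

Call an irreducible aperiodic chain $W$, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_d$, \emph{nonresonant} if
\begin{enumerate}
\item[(i)] the eigenvalues are nonzero, and $\prod_{i\geq2}\lambda_i^{n_i}\neq1$ for every nonzero integer vector $(n_2,\dots,n_d)$;
\item[(ii)] no left or right eigenvector has a zero entry.
\end{enumerate}
Condition (i) implies that the eigenvalues are distinct.

\begin{theorem}\label{thm:one}
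Let a system have a nonresonant chain $W$, and let $(s,a)$ be any pair with $P(\cdot|s,a)\neq W(s,\cdot)$. If another system on the same states has the same $p_k(a|s,\cdot)$ for $k=1,\dots,d^2$, for this one pair, then its chain is $W$.
\end{theorem}

We give two lemmas before the proof. The first shows that the hypothesis is generic for sparse dynamics too, for example on a grid where the agent sometimes stays in place.

\begin{lemma}
Fix a strongly connected directed graph with a loop at every vertex. Almost every stochastic matrix whose support is this graph is nonresonant.
\end{lemma}
\begin{proof}
Let $L$ be the linear space of matrices that vanish off the graph. By Perron--Frobenius, each $A\in L$ that is positive on the graph can be written uniquely as $\alpha\diag(c)W\diag(c)^{-1}$, with $W$ stochastic, $\alpha>0$, $c>0$ and $c_1=1$. This correspondence is a diffeomorphism. It therefore suffices to show that almost every $A\in L$ has nonzero, multiplicatively independent eigenvalues $\alpha_1,\dots,\alpha_d$ and satisfies (ii).

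For a nonzero integer vector $n$ with positive and negative parts $n^+$ and $n^-$, consider
\begin{equation*}
\det(A)\prod_{\sigma}\Big(\prod_i\alpha_{\sigma(i)}^{n_i^+}-\prod_i\alpha_{\sigma(i)}^{n_i^-}\Big),
\end{equation*}
where $\sigma$ ranges over permutations. This is symmetric in the eigenvalues, so it is a polynomial in $A$. It is nonzero at a diagonal matrix of distinct primes, which lies in $L$. Almost every $A$ avoids the zeros of these countably many polynomials.

For (ii) we use a standard argument from structural controllability \citep{Lin}. When the eigenvalues are distinct, all left eigenvectors are nonzero at $g$ exactly when $\det[e_g,Ae_g,\dots,A^{d-1}e_g]\neq0$. This is again a polynomial condition, so one example in $L$ is enough. Take distinct diagonal entries $\alpha_i$, and put ones on the edges $j\to j^+$ of a spanning tree directed towards $g$. The left eigenvector for $\alpha_i$ is supported on the path from $i$ to $g$, with $\ell(i)=1$ and $\ell(j^+)=\ell(j)/(\alpha_i-\alpha_{j^+})$. It is nonzero at $g$. Transposing gives the claim for right eigenvectors.
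\end{proof}

The second lemma carries the main idea. As a function of $k$, Equation~\ref{eq:pk} is a fraction of two exponential sums. We show that it is in lowest terms, and that a chain with only $d$ eigenvalues has no room for a nontrivial common factor. Factoring exponential sums as polynomials goes back to \citet{Ritt}.

Let $\mathcal{R}=\C[n][z_1^{\pm1},\dots,z_\rho^{\pm1}]$, a unique factorization domain. A \emph{monomial} will mean a product of integer powers of the $z_j$. The Newton polytope $N(f)$ of a nonzero $f\in\mathcal{R}$ is the convex hull of the exponents of its monomials, and $N(fq)=N(f)+N(q)$. We use two facts about convex polytopes \citep[Chapter~3]{Schneider}. Minkowski sums obey the cancellation law, and a Minkowski summand of a simplex is either a point or a homothetic copy of that simplex.

\begin{lemma}\label{lem:ritt}
Let $x_1=1,x_2,\dots,x_d$ be monomials with affinely independent exponents. Let
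\begin{equation*}
v=\sum_ib_ix_i,\qquad u=\sum_if_ib_ix_i,
\end{equation*}
where the $b_i\in\C$ are nonzero and the $f_i\in\C$ are not all equal. Let $\tilde u,\tilde v\in\mathcal{R}$ involve only monomials from a set $\mathcal{M}$ of size at most $d$. If $\tilde v\neq0$ and $u\tilde v=\tilde uv$, then $\tilde v=cxv$ for some $c\in\C[n]$ and some monomial $x$, and $\mathcal{M}=\{xx_1,\dots,xx_d\}$.
\end{lemma}
\begin{proof}
The map $(n,z)\mapsto(x_2,\dots,x_d)$ is a submersion on $\C\times(\C^*)^\rho$, and $u,v$ are linearly independent affine functions of $(x_2,\dots,x_d)$. Their common zero set is therefore empty or of codimension two. A common factor that is not a unit would vanish on a hypersurface, so $u$ and $v$ are coprime. Hence $\tilde v=qv$ and $\tilde u=qu$ for some nonzero $q\in\mathcal{R}$.

The polytope $\Sigma=N(v)$ is a simplex of dimension $d-1$. Put $Q=N(q)$. Then $N(\tilde v)=\Sigma+Q$ has dimension at least $d-1$ and is the hull of at most $d$ points. So it too is a simplex of dimension $d-1$, and its vertices are exactly the exponents of $\mathcal{M}$. Its summand $Q$ is therefore a point or has dimension $d-1$.

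Suppose the latter. The element $u-f_1v$ is nonzero, and
\begin{equation*}
N(\tilde u-f_1\tilde v)=N(u-f_1v)+Q .
\end{equation*}
The right side has dimension at least $d-1$, and the left side is the hull of some of the vertices of $\Sigma+Q$. Both must equal $\Sigma+Q$. Cancelling $Q$ gives $N(u-f_1v)=\Sigma$, which is false because $u-f_1v$ has no $x_1$ term. Thus $Q$ is a point, and both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:one})]
Mark the second system with tildes. Fix a state $g$, and put
\begin{equation*}
u_k=(M_aW^{k-1})(s,g),\qquad v_k=W^k(s,g).
\end{equation*}
By hypothesis $u_k\tilde v_k-\tilde u_kv_k=0$ for $k\leq d^2$. This sequence is a linear functional of $(W\otimes\tW)^{k-1}$, so by Cayley--Hamilton it vanishes for all $k\geq1$.

Wielandt's bound for primitive matrices gives $W^{d^2}>0$. The domains of the tables agree, so row $s$ of $\tW^{d^2}$ is positive. In particular $\tW$ has no zero column, and hence $\tilde v_k>0$ for all $k\geq d^2$.

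Write $W^k=\sum_i\lambda_i^k\phi_i\ell_i^\top$ in terms of right and left eigenvectors. Then
\begin{equation*}
v_k=\sum_i\phi_i(s)\ell_i(g)\lambda_i^k,\qquad
u_k=\sum_if_i\,\phi_i(s)\ell_i(g)\lambda_i^k,\qquad
f_i=\frac{(M_a\phi_i)(s)}{\lambda_i\phi_i(s)}.
\end{equation*}
The $f_i$ do not depend on $g$. If they were all equal, $M_a(s,\cdot)$ would be proportional to $W(s,\cdot)$, contrary to the choice of $(s,a)$. For $k>d$, both $\tilde u_k$ and $\tilde v_k$ are sums of terms $\mu^k$ with coefficients polynomial in $k$, where $\mu$ ranges over the nonzero eigenvalues of $\tW$.

Let $\Gamma\subset\C^*$ be the group generated by the nonzero eigenvalues of both chains. Choose an integer $T\geq1$ such that the group of $T$-th powers in $\Gamma$ is torsion-free, and let $\omega_1,\dots,\omega_\rho$ be a basis of that group. Sending $z_j$ to the sequence $n\mapsto\omega_j^n$ identifies $\mathcal{R}$ with a ring of sequences, since distinct sequences $n^i\omega^n$ are linearly independent.

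Fix $r>d$ and restrict all four sequences to $k=r+Tn$. They become elements of $\mathcal{R}$. By nonresonance they satisfy the hypotheses of Lemma~\ref{lem:ritt}, with $x_i=(\lambda_i^T)^n$ and $\mathcal{M}$ consisting of the $(\mu^T)^n$. We obtain a number $\omega$ and a polynomial $c$ such that
\begin{equation*}
\tilde v_{r+Tn}=c(n)\,\omega^n\,v_{r+Tn},\qquad \{\mu^T\}=\{\omega\lambda_1^T,\dots,\omega\lambda_d^T\}.
\end{equation*}
The set on the right has a unique element of largest modulus, namely $\omega$. The set on the left contains $1$ and lies in the closed unit disc. Thus $\omega=1$. Moreover, $\tW$ has $d$ distinct eigenvalues, and all but the eigenvalue $1$ have modulus below one. So $\tilde v_k$ converges, while $v_k$ converges to a positive limit. It follows that $c$ is the constant $c_g=\lim_k\tilde v_k/v_k$, which does not depend on $r$. It is positive because $\tilde v_k>0$ for large $k$.

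Collect these constants in a vector $c$. We have shown that $e_s^\top\tW^k=e_s^\top W^k\diag(c)$ for all $k>d$. Comparing consecutive values of $k$ gives
\begin{equation*}
e_s^\top W^k\big(\diag(c)\tW-W\diag(c)\big)=0 .
\end{equation*}
The vectors $e_s^\top W^k$ with $k>d$ span $\R^d$, because the $\lambda_i$ are distinct and nonzero and every $\phi_i(s)\neq0$. Hence $\diag(c)\tW=W\diag(c)$. Row sums give $Wc=c$, so $c$ is constant and $\tW=W$.
\end{proof}

The actions may have no effect at any state other than $s$. Hindsight about the one decision that matters still fixes the transition probabilities of all those uncontrolled states, however far away they are.

\section{Approximate Hindsight Yields an Approximate Model}
The preceding proofs use exact values and supply no efficient procedure. For random MDPs we can give a procedure that tolerates error. Fix $m$, let $\pi$ be uniform, and draw the rows $P(\cdot|s,a)$ independently and uniformly from the simplex. Let
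\begin{equation*}
H_k(s,g)=\frac{p_k(1|s,g)}{\pi(1|s)}-1
\end{equation*}
be the matrix of HCA weights for the first action. Suppose that we have estimates satisfying
\begin{equation}\label{eq:acc}
\|\hat H_k-H_k\|_F\leq\epsilon\,\|H_k\|_F\qquad(k=2,3).
\end{equation}
We estimate the chain by a ridge regression of $\hat H_3$ on $\hat H_2$:
\begin{equation*}
\hat W=J/d+\big(\hat H_2^\top\hat H_2+\eta^2I\big)^{-1}\hat H_2^\top\hat H_3,\qquad\eta=\epsilon^{4/5}.
\end{equation*}

\begin{theorem}\label{thm:ridge}
There is a constant $K_m$ such that, for every $\epsilon\in(0,1]$, the following holds with probability tending to one as $d\to\infty$. For all estimates satisfying Equation~\ref{eq:acc},
\begin{equation*}
\frac1d\sum_s\big\|\hat W(s,\cdot)-W(s,\cdot)\big\|_1\leq K_m\,\epsilon^{1/5}.
\end{equation*}
\end{theorem}

We use two classical facts about a $d\times d$ matrix $X$ with i.i.d.\ centered entries of positive variance and finite fourth moment \citep{BS}. The operator norm of $X/\sqrt d$ is bounded with probability tending to one. The distribution of its singular values converges to a quarter-circle law, which has a bounded density.

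\begin{proof}
Below, $K$ denotes constants depending only on $m$, and all statements hold with probability tending to one. Let $P_a$ be the transition matrix of action $a$. We may generate it by normalizing the rows of a matrix $G_a$ of independent standard exponential variables. All row sums of $G_a$ are $d(1+o(1))$. With $X_a=G_a-J$ and $\Pi=I-J/d$,
\begin{equation*}
P_a-J/d=P_a\Pi=\diag(G_a\one)^{-1}X_a\Pi .
\end{equation*}
Put $Z=W-J/d$ and $D=P_1-W$, and let a bar denote the average over actions. In operator norm,
\begin{equation*}
\sqrt d\,Z=\bar X\Pi/\sqrt d+o(1),\qquad \sqrt d\,D=(X_1-\bar X)\Pi/\sqrt d+o(1).
\end{equation*}
Both matrices therefore have norm at most $K$. Since $\Pi$ differs from $I$ by rank one, each has at most $(Kt+o(1))d$ singular values below $t$, uniformly in $t$.

Let $Y=dDZ$ be their product. On a subspace of codimension at most $(2Kt+o(1))d$ we have $\|Yx\|\geq t^2\|x\|$. Thus $\|Y\|\leq K$, and the fraction $F(t)$ of singular values of $Y$ below $t$ satisfies
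\begin{equation}\label{eq:sv}
F(t)\leq K\sqrt t+o(1).
\end{equation}

Next, $dW^2(s,g)=(1+o(1))\,d^{-1}\sum_y\bar G(s,y)\bar G(y,g)$. The terms with $y\notin\{s,g\}$ are i.i.d., with mean one and all moments finite. The other terms are $O(\log^2d)$. A sixth-moment bound and a union bound give $dW^2(s,g)=1+o(1)$, uniformly in $s$ and $g$. The same holds for $W^3$, whose rows are averages of the rows of $W^2$.

Since $DJ=ZJ=0$, we have $DW=DZ$ and $DW^2=DZ^2$. By Equation~\ref{eq:pk}, $H_k$ is the entrywise quotient of $DW^{k-1}$ by $W^k$. So $H_2$ and $H_3$ equal $Y$ and $YZ$, up to entrywise factors $1+o(1)$. Using Equation~\ref{eq:acc} and $\|Z\|\leq K/\sqrt d$, we find for large $d$ that
\begin{equation*}
\|\hat H_2-Y\|_F\leq K\epsilon\sqrt d,\qquad\|\hat H_3-YZ\|_F\leq K\epsilon .
\end{equation*}
The residual $E=\hat H_3-\hat H_2Z$ therefore has $\|E\|_F\leq K\epsilon$.

By the definition of $\hat W$,
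\begin{equation*}
\hat W-W=\big(\hat H_2^\top\hat H_2+\eta^2I\big)^{-1}\big(\hat H_2^\top E-\eta^2Z\big).
\end{equation*}
Let $\psi(t)=\eta^2/(t^2+\eta^2)$, and let $\hat\sigma_i$ and $\sigma_i$ be the ordered singular values of $\hat H_2$ and $Y$. Then
\begin{align*}
\|\hat W-W\|_F
&\leq\frac{\|E\|_F}{2\eta}+\|Z\|\Big(\sum_i\psi(\hat\sigma_i)^2\Big)^{1/2}\\
&\stackrel{(a)}{\leq}\frac{K\epsilon}{\eta}+K\Big(\frac1d\sum_i\psi(\sigma_i)^2\Big)^{1/2}
\stackrel{(b)}{\leq}\frac{K\epsilon}{\eta}+K\eta^{1/4}+o(1).
\end{align*}
Step (a) uses that $\psi$ is $1/\eta$-Lipschitz, together with Mirsky's inequality $\sum_i(\hat\sigma_i-\sigma_i)^2\leq\|\hat H_2-Y\|_F^2$. Step (b) writes the average as $\int_0^\infty F(t)\,|(\psi^2)'(t)|\,dt$ and applies Equation~\ref{eq:sv}. With $\eta=\epsilon^{4/5}$, the bound is at most $K\epsilon^{1/5}$ for large $d$. Finally, the average $\ell_1$ norm of the rows of a $d\times d$ matrix is at most its Frobenius norm.
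\end{proof}

The kernel itself follows from $P(y|s,a)=m\,p_1(a|s,y)W(s,y)$. Since hindsight can be converted into a model, it cannot be much cheaper to learn.

\begin{corollary}
There is an $\epsilon>0$, depending only on $m$, such that no learner observing at most $d^2/4$ transitions achieves Equation~\ref{eq:acc} with probability tending to one. This holds however the transitions are chosen.
\end{corollary}
\begin{proof}
At least half of the states $s$ have at most $d/2$ observed outgoing transitions. Each of them has at least $d/2$ unobserved successors $y$. Given the data and the other rows of $P$, the entry $P(y|s,1)$ has law $\mathrm{Beta}(1,d-1+n)$ for some $n\leq d/2$. So $W(s,y)$ has conditional density at most $2md$, and any estimate of it has expected absolute error at least $1/(8md)$. Every estimate of $W$ thus has expected average row error at least $1/(32m)$.

A successful learner could compute $\hat W$ and replace each row by a nearest probability vector in $\ell_1$. By Theorem~\ref{thm:ridge} its expected error would be at most $2K_m\epsilon^{1/5}+o(1)$. This is a contradiction for small $\epsilon$.
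\end{proof}

For comparison, $O(d)$ samples of each state-action pair, or $O(md^2)$ in total, suffice to learn the entire kernel to constant accuracy by counting.

\section{Recovering the Model is Hard in the Worst Case}
We now ask whether some algorithm can do for every MDP what regression does for random ones. The input consists of rational tables, with their domains. Recall that $\exists\R$ is the class of problems reducible to the real solvability of polynomial equations and inequalities. It contains NP.

\begin{theorem}\label{thm:hard}
The following hold with two actions.
\begin{enumerate}
\item[(a)] Deciding whether tables $p_1,p_2$ come from some system is $\exists\R$-complete. This remains true when both are defined everywhere and $p_2\equiv1/2$.
\item[(b)] Given a system, it is NP-hard to decide whether a different system has the same $p_k$ for all $k$.
\item[(c)] Suppose that we are given the rewards, together with tables $p_1,p_2$ that are promised to come from exactly one system. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the sign of $\mathcal{A}_\pi(a,s)$. This remains true when all $p_k$ are supplied, the rewards are bounded by an absolute constant, and $|\mathcal{A}_\pi(a,s)|\geq1/2$.
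\end{enumerate}
\end{theorem}

All three parts follow from one construction. An \emph{arithmetic instance} is a finite list of equations of the forms $x=1$, $x+y=z$ and $xy=1$, in variables that range over $(0,9)$. We encode these equations by points and lines, in the manner of von Staudt and \citet{Mnev}, and then encode the points and lines by hindsight.

\begin{lemma}\label{lem:univ}
From an arithmetic instance one can construct, in polynomial time, two pairs of tables $(p_1,p_2)$, with $p_2=1/2$ wherever it is defined.
\begin{enumerate}
\item[(i)] The first pair is defined everywhere. It comes from some system if and only if the instance has a solution.
\item[(ii)] The systems that give the second pair are in bijection with the solutions. For suitable bounded rewards, each variable $x$ has a state at which the advantage of the first action is $x-1$.
\end{enumerate}
In all these systems $\pi$ is uniform, and $p_k=1/2$ for every $k\geq2$ wherever it is defined.
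\end{lemma}
\begin{proof}
\emph{From equations to points.} We build a configuration of points in the plane, each confined to a given rational line. There are two kinds of constraint: two points coincide, or one point lies strictly between two others. A point can be fixed by making it coincide with a point on a crossing line.

Represent each variable $x$ by the point $(x,0)$ on the horizontal axis, lying between the fixed points $(0,0)$ and $(9,0)$. The equations are imposed as follows.
\begin{itemize}
\item For $x=1$, make $(x,0)$ coincide with the fixed point $(1,0)$.
\item For $x+y=z$, add a point at height $2$ such that $(0,1)$ lies between it and $(x,0)$. This point is $(-x,2)$. Then add a point at height $1$ that lies between $(-x,2)$ and $(z,0)$, and also between $(0,2)$ and $(y,0)$. It exists exactly when $(z-x)/2=y/2$.
\item For $xy=1$, add a point $(-1,h)$ on a vertical line. Require $(-1/2,1)$ to lie between it and $(x,0)$, and require $(-1,h)$ to lie between $(-2,2)$ and $(y,0)$. These constraints say that
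\begin{equation*}
h=\frac{2(x+1)}{2x+1}=\frac{2(y+1)}{y+2},
\end{equation*}
which is solvable exactly when $xy=1$.
\end{itemize}
The valid configurations are in bijection with the solutions. They lie in $[-9,9]^2$, and the two outer points of each betweenness constraint are distinct.

Pass to barycentric coordinates in the triangle with vertices $(-30,-10)$, $(30,-10)$ and $(0,50)$, which contains this square in its interior. Each point $j$ becomes a positive probability vector $q_j\in\R^3$. Its line becomes an equation $\langle l_j,q_j\rangle=0$, scaled so that $\|l_j\|_\infty=1/2$.

\emph{From points to hindsight.} Create three corner states $g_1,g_2,g_3$, one state for each point, and one state for each constraint. Label the actions $a=\pm1$ and set
\begin{equation*}
p_1(a|s,y)=\tfrac12\big(1+a\,b(s,y)\big).
\end{equation*}
For a point state $j$, let $b(j,g_i)=l_j(i)$. For a constraint $c$ saying that $j$ lies between $j'$ and $j''$, let $b(c,j)=1/2$ and $b(c,j')=b(c,j'')=-1/2$. For a coincidence, do the same without $j''$. All other entries of $b$ are zero.

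In the first pair of tables, every transition is allowed. In the second, a constraint state leads only to its points, a point state leads only to the three corners, and each corner leads to $g_1$. By Equation~\ref{eq:quad}, a stochastic matrix $W$ with the prescribed support gives $p_2=1/2$ exactly when
\begin{equation}\label{eq:nil}
(b\odot W)\,W=0 .
\end{equation}
Multiplying by $\one$ gives $(b\odot W)\one=0$, so $\pi$ is uniform. Multiplying by powers of $W$ gives $p_k=1/2$ for all $k\geq2$.

Suppose that Equation~\ref{eq:nil} holds, and let $q_j$ be the normalization of $(W(j,g_i))_{i\leq3}$. Row $j$ of $(b\odot W)\one=0$ places $q_j$ on its line. Row $c$ of Equation~\ref{eq:nil}, in column $g_i$, reads
\begin{equation}\label{eq:row}
W(c,j)W(j,g_i)=W(c,j')W(j',g_i)+W(c,j'')W(j'',g_i).
\end{equation}
So $q_j$ is a convex combination of $q_{j'}$ and $q_{j''}$ with positive weights. For a coincidence the last term is absent and $q_j=q_{j'}$. Hence the $q_j$ form a valid configuration.

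Conversely, take a valid configuration. For the second pair of tables, set $W(j,g_i)=q_j(i)$. If $q_j=tq_{j'}+(1-t)q_{j''}$, give the constraint state the transition probabilities $\tfrac12,\tfrac t2,\tfrac{1-t}2$ to $j,j',j''$. For a coincidence use $\tfrac12,\tfrac12$. Since the corners have identical rows, Equation~\ref{eq:nil} holds. These choices are forced by Equation~\ref{eq:row}, because $q_{j'}\neq q_{j''}$. This proves the bijection.

For the first pair, halve the point and constraint rows just defined, and spread the remaining mass of each row uniformly over its zero entries. Give the corners uniform rows. The new entries fall where $b=0$, and row $j$ is still the same affine function of $q_j$ for every point. Thus Equation~\ref{eq:nil} continues to hold, now with $W>0$.

\emph{Rewards.} In the second construction, pay $r_i$ for a transition from a point state to $g_i$, and nothing otherwise. Since $P(g_i|j,a)=(1+a\,l_j(i))q_j(i)$,
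\begin{equation*}
\mathcal{A}_\pi(+1,j)=\sum_il_j(i)\,r_i\,q_j(i).
\end{equation*}
All variable points share the vector $l$ of the horizontal axis. It has no zero entry, as no vertex of the triangle lies on that axis. We can therefore choose constants $r_i$ so that the right side is the affine function $x-1$.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:hard})]
For (a), membership in $\exists\R$ follows from Equation~\ref{eq:quad}. \citet{AAM} prove that it is $\exists\R$-complete to decide whether equations of the three forms above have a solution with all variables in $[1/2,2]$. We enforce this range within an arithmetic instance. For each variable $x$, add $x'$ with $xx'=1$. For each $t\in\{x,x'\}$, form $4t$ by two additions and require $u+u'=4t$ and $uu'=1$, with new variables $u,u'$. This is solvable in positive numbers exactly when $t\geq1/2$. When $x\in[1/2,2]$, all the new variables lie in $(0,9)$. Now apply Lemma~\ref{lem:univ}(i).

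For (b) and (c), take a 3-CNF formula. The constants $1/2$, $2$ and $5/2$ can be built from $1$ by additions. For each Boolean variable, impose $x+x'=5/2$ and $xx'=1$, so that $\{x,x'\}=\{1/2,2\}$. Read $2$ as true and $x'$ as the negation of $x$. For each clause, require the sum of its three literals to equal $2+t$, for a new variable $t$. The sum is $3/2$ if the clause is false and lies in $[3,6]$ otherwise. The solutions thus correspond one-to-one to the satisfying assignments. By Lemma~\ref{lem:univ}(ii), so do the systems that fit the tables, and the later $p_k$ add no information.

Given a formula and one satisfying assignment, it is NP-complete to decide whether there is another \citep{YS}. The system belonging to the given assignment is computable in polynomial time, so (b) follows.

If the formula has exactly one satisfying assignment, exactly one system fits the tables. Its advantages at the Boolean variables are $x-1\in\{-1/2,1\}$, and their signs spell out the assignment. Finding such an assignment in polynomial time implies $\mathrm{NP}=\mathrm{RP}$ \citep{VV}. This gives (c).
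\end{proof}

Part (c) shows why an agent with exact hindsight may still need to sample. In these instances the tables determine the advantage but do not allow it to be computed efficiently. A constant number of sampled transitions from the state reveals its sign with high probability.

\section{Conclusion}
Hindsight probabilities have the form of a classifier over actions, but they typically carry the information of a full transition model. Two lags suffice for almost every MDP, and one decision suffices when the chain is nonresonant. In random MDPs the equivalence survives approximation. Results that assume exact hindsight, including the variance guarantee for $\delta$HCA, therefore assume as much information as known dynamics in the generic case. Where exact hindsight saves something over a model, the saving must come from special structure, such as the television of Section~2, or from computation.

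These results have limits. Structured environments can lie in the exceptional set, and Theorem~\ref{thm:hard}(b) shows that this set is hard to recognize. Theorems~\ref{thm:two} and~\ref{thm:one} give no bound on the precision required. Theorem~\ref{thm:ridge} asks for relative accuracy in weights that are themselves small, which an agent may not need for control. Parts (b) and (c) of Theorem~\ref{thm:hard} use sparse dynamics, and we do not know whether they hold for two actions and strictly positive transitions. It also remains open whether a random two-action MDP can be recovered exactly, in polynomial time, from $p_1$ and $p_2$ alone.

\end{document}
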